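\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Proximal cutting surface methods without inner loops\\ for nonsmooth semi-infinite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal cutting surface methods for semi-infinite programs refine the discretization in an inner loop until its error falls below a summable tolerance. This paper asks what happens when the loop is removed, so that each proximal step adds one constraint and is always accepted. For convex problems, in every finite dimension, the errors turn out to be summable on their own and the whole sequence converges to a solution. The same holds for the proximal bundle method with a constant stepsize and no null steps. For nonconvex problems on a compact set, under a global constraint qualification, all cluster points are stationary if there are at most three variables. This fails with four variables, even for a linear objective and quadratic constraints.
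\end{abstract}

\section{Introduction}
A semi-infinite program asks for the best choice of finitely many variables under a constraint that must hold for all the values of a parameter (see, e.g., \cite{HK}). We consider
\begin{equation}\tag{SIP}\label{sip}
\min\ f(x)\qquad\text{s.t.}\qquad g(x,y)\le0\quad\forall y\in Y,\qquad x\in X,
\end{equation}
with $X\subseteq\R^n$ closed and convex, $Y\subseteq\R^m$ compact, and $f$ and $g$ possibly nonsmooth.

Cutting surface methods solve a relaxation with finitely many constraints, add a most violated one, and repeat \cite{BF}. Rates are known for strongly convex objectives \cite{OC} and, for some variants, under nondegeneracy conditions \cite{FGW,SK}. A proximal term stabilizes the iterates, but it must be combined with the errors of the relaxation. One approach requires these errors to be summable \cite{Roc,KT}. Bigi and Tomassini \cite{BT} follow it within an exact penalty scheme: an inner loop adds constraints until the error is below a prescribed $\delta_k$, where $\sum_k\delta_k<\infty$. If the penalty parameters stay bounded, all cluster points are stationary, and in the convex case the whole sequence converges \cite[Theorem~11, Corollary~12]{BT}. Bundle methods use instead a descent test, and their inner loop consists of the null steps (see, e.g., \cite{CL,DG,LZ}).

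The basic proximal algorithms of \cite{BT} also keep the most violated constraint of every outer iterate, so their relaxations improve even if the inner loop never adds anything. Is the inner loop needed at all?

For the minimization of a convex function, the scheme that accepts every step appears in \cite[Section~5.3]{Ber} as the proximal cutting plane method. Accelerated versions have been analyzed for smooth functions \cite{ZYYW}, or through estimates that contain the accumulated errors \cite{Ouo}. On a bounded run compactness makes the errors vanish, and convergence of the values is well understood for proximal steps on varying approximations \cite{Pey}. However, the usual packing argument only bounds the number of errors larger than $s$ by $O(s^{-n/2})$, which does not give summability for $n\ge2$. To our knowledge, neither summability nor convergence of the iterates was known for general nonsmooth convex problems.

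In this work we prove both, in every finite dimension (Theorem~\ref{thm:convex} and Corollary~\ref{cor:sip}). No smoothness, growth condition or uniqueness of the solution is required. The proof combines two geometric estimates. The first shows that $T$ proximal steps on an increasing family of convex functions have total length $T^{o(1)}$, relative to a natural measure of size. It is a counterpart of the length bounds for self-contracted curves \cite{MP,DDDL,BD}, which cover a single fixed function. The second shows that a path of length $\ell$ carries only $O((\ell/s)^{1-\beta})$ errors larger than $s$, where $\beta>0$ depends on $n$.

Without convexity the answer depends on the number of variables. Cluster points are stationary if $n\le3$ (Theorem~\ref{thm:three}), but need not be if $n=4$ (Theorem~\ref{thm:four}). The positive result uses a Sard-type argument, as is customary in stochastic approximation \cite{BHS}. The counterexample builds on Whitney's idea of an arc of critical points \cite{Whi}, which was used against the subgradient method in \cite{RZ}. The same threshold between three and four dimensions occurs in Ferry's theorem on critical values of distance functions \cite{Fer}. The new difficulty here is that the errors cannot be chosen freely: they must come from most violated constraints, none of which is ever removed.

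The article is organized in five further sections. Section~2 fixes the setting and states the known results that are used. Section~3 proves the two geometric estimates. Section~4 describes the single-loop algorithm and analyzes its convergence. Section~5 contains the counterexample, and Section~6 some open questions.

\section{Mathematical toolbox}
We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The Clarke generalized gradient is denoted by $\partial$ and the normal cone of $X$ by $\mathcal N_X$. The standing assumptions on \eqref{sip} are the following.
\begin{itemize}
\item[\textbf{(A1)}] $X$ is nonempty, closed and convex, and $Y$ is nonempty and compact.
\item[\textbf{(A2)}] $f$ is locally Lipschitz, $g$ is continuous, each $g(\cdot,y)$ is locally Lipschitz and Clarke regular, and $\partial_xg$ is locally bounded with closed graph on $\R^n\times Y$.
\item[\textbf{(A3)}] The functions $g(\cdot,y)$, $y\in Y$, have a common Lipschitz constant on $X$.
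\end{itemize}
Assumption (A3) follows from the others if $X$ is compact or if $g$ is affine in $x$. For a nonempty closed $U\subseteq Y$ let $\varphi_U(x)=\max_{y\in U}g(x,y)$, and let $\varphi=\varphi_Y$. These functions are locally Lipschitz, and \cite[Theorem~2.8.2]{Cla} gives
\begin{equation}\label{eq:grad}
\partial\varphi_U(x)=\operatorname{co}\{\xi\in\partial_xg(x,y):\ y\in U,\ g(x,y)=\varphi_U(x)\}.
\end{equation}
As in \cite{BT}, a feasible $x$ is \emph{stationary} if $0\in\partial f(x)+\lambda\partial\varphi(x)+\mathcal N_X(x)$ and $\lambda\varphi(x)=0$ for some $\lambda\ge0$. The extended no-nonzero-abnormal-multiplier constraint qualification, shortly \emph{eNNAMCQ}, holds at $x\in X$ if $\varphi(x)<0$ or $0\notin\partial\varphi(x)+\mathcal N_X(x)$.

Four classical results are needed. Only the first is used in the convex case.
\begin{itemize}
\item[\textbf{(T1)}] A convex body $\Xi\subset\R^n$ with centroid $0$ satisfies $-\Xi\subseteq n\Xi$ \cite{Sch}. Hence a convex body of width at least $\delta$ in every direction contains a ball of radius $\delta/(n+1)$.
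\item[\textbf{(T2)}] If $E\subset\R^2$ is compact and $q:E\to\R$ satisfies $|q(a)-q(b)|\le C\|a-b\|^2$, then $q(E)$ has measure zero. Indeed, $q$ extends to a $C^{1,1}$ function whose gradient vanishes on $E$ \cite[Chapter~VI]{Ste}, and Sard's theorem holds for $C^{1,1}$ functions on the plane \cite{Bat}.
\item[\textbf{(T3)}] The interval $[0,1]$ with the distance $|a-b|^{1/2}$ has a bi-Lipschitz embedding into $\R^3$ \cite[Proposition~4.4]{Ass}.
\item[\textbf{(T4)}] If $K\subset\R^3$ is compact and connected, then each component of $\R^3\setminus K$ has a connected boundary \cite[Chapter~II]{Wil}.
\end{itemize}

\section{Length of trajectories and number of cuts}
The two estimates of this section do not refer to any optimization problem.

\subsection{Length of chains}
A proximal step brings the iterate closer to every point with a lower value. When the function grows between the steps, later iterates may have higher values, and this property survives only in the following form.

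\begin{definition}
Let $\omega\in(0,1]$. A \emph{chain} consists of points $z_0,\dots,z_T\in\R^n$, levels $h_1,\dots,h_T\in\R$ and weights $w_1,\dots,w_T\in[\omega,1]$ such that
\begin{equation}\label{eq:chain}
\|z_i-z_j\|^2\le\|z_{i-1}-z_j\|^2+w_i(h_j-h_i)\qquad\text{for } 1\le i\le j\le T.
\end{equation}
The part $z_a,\dots,z_b$ is again a chain, and its \emph{size} $\cR(a,b)\ge0$ is given by
\[
\cR(a,b)^2=\|z_a-z_b\|^2+\sum_{a<i\le b}w_i(h_b-h_i)^+ .
\]
\end{definition}

A chain with nonincreasing levels is self-contracted, and its length is at most $C(n)\|z_0-z_T\|$ \cite{DDDL}. Arbitrary levels cost less than any power of $T$.

\begin{lemma}\label{lem:length}
For every $\kappa>0$ there is $A=A(n,\omega,\kappa)$ such that every chain satisfies
\[
\sum_{i=1}^T\|z_i-z_{i-1}\|\le A\,T^\kappa\,\cR(0,T).
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:chain} with $j=T$ gives $\|z_i-z_T\|^2+\sum_{l\le i}w_l(h_l-h_T)^+\le\cR(0,T)^2$ for every $i$. This settles the case $\cR(0,T)=0$. Otherwise, by translating and rescaling, we may assume $z_T=0$, $h_T=0$ and $\cR(0,T)=1$, so that
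\begin{equation}\label{eq:norm}
\|z_i\|\le1,\qquad\sum_iw_ih_i^+\le1,\qquad\sum_iw_ih_i^-\le1.
\end{equation}
Let $c=c(\omega)$ be the constant in \eqref{eq:pieces} below, and let $\Lambda_0=0$. For $d=0,\dots,n$ in turn, choose $K_d\ge8$, not smaller than the previous ones, and define $\Lambda_{d+1}$ so that
\[
c\,(\Lambda_d+2)\,(4/K_d)^\kappa\log K_d\le\frac1{n+1},\qquad \Lambda_{d+1}=\Lambda_d+K_d(\Lambda_d+8K_d/\omega).
\]
We prove the claim with $A=2K_n$ by induction on $T$. It follows from \eqref{eq:norm} if $T\le K_n$, so let $T>K_n$.

\emph{Step 1: splitting the chain into windows.} Given $K\ge1$, call an index $j\ge1$ \emph{$K$-low} if $h_j\le K/(\omega T)$. For such $j$, the nonnegative sequence $\|z_i-z_j\|^2$, $0\le i\le j$, starts at a value at most $4$. By \eqref{eq:chain} and \eqref{eq:norm} its increases add up to at most $K/\omega+1$, so its total variation is at most $8K/\omega$. This also applies to $j=T$. Since $2z_i^\top z_j=\|z_i\|^2+\|z_j\|^2-\|z_i-z_j\|^2$, the sequence $z_i^\top z_j$, $0\le i\le j$, has total variation at most $8K/\omega$ as well.

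Let $j_0=T$ and $V_0=\{0\}$. Given $j_d$ and $V_d$, let $j_{d+1}$ be the largest $K_d$-low index $j<j_d$ with $\dist(z_j,V_d)>1/K_d$, and let $V_{d+1}=V_d+\R z_{j_{d+1}}$. If there is no such index, set $j_{d+1}=0$ and stop. Since $\dim V_d=d$, this produces at most $n+1$ windows $(j_{d+1},j_d]$.

The orthogonal projection $P_d$ onto $V_d$ maps $z_0,\dots,z_{j_d}$ to a path of length at most $\Lambda_d$. Indeed, this is true for $d=0$. For $j=j_{d+1}$, the new coordinate in $V_{d+1}$ is $(z_j^\top z_i-z_j^\top P_dz_i)/\dist(z_j,V_d)$, whose variation for $i\le j$ is at most $K_d(8K_d/\omega+\Lambda_d)$.

\emph{Step 2: splitting a window into pieces.} Fix a window $(a,b]=(j_{d+1},j_d]$, and let $K=K_d$, $\Lambda=\Lambda_d+2$ and $\tau=\lceil T/K\rceil\le2T/K$. Consider the blocks
\[
I_p=(a+(p-1)\tau,\ a+p\tau],\qquad 1\le p\le M:=\lfloor(b-a)/\tau\rfloor\le K.
\]
Let $b_p$ minimize $h_i$ over $I_p$, and set $b_0=a$, $b_{M+1}=b$. Each piece $(b_{p-1},b_p]$ has at most $2\tau\le4T/K<T$ steps. We claim that
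\begin{equation}\label{eq:pieces}
\sum_{p=1}^{M+1}\cR(b_{p-1},b_p)\le c\,\Lambda\log K,
\end{equation}
where $c$ depends only on $\omega$. The induction hypothesis then bounds the length of the window by $A(4T/K)^\kappa c\Lambda\log K\le AT^\kappa/(n+1)$, which proves the lemma.

The indices $b_1,\dots,b_M$ are $K$-low by \eqref{eq:norm}, and so is $b$. Hence each piece has size at most $\bar s:=3/\sqrt\omega$, because $4+2\tau K/(\omega T)+1\le9/\omega$. For $2\le p\le M$ let
\[
D_p=\|z_{b_p}-z_{b_{p-1}}\|,\qquad u_p=\tau(h_{b_p}-h_{b_{p-1}})^+ .
\]
The choice of $b_{p-1}$ and $b_p$ gives $\cR(b_{p-1},b_p)\le D_p+\sqrt{u_p}$. The points $z_{b_1},\dots,z_{b_M}$ lie within $1/K$ of $V_d$, so $\sum_pD_p\le\Lambda$. We show next that, for some $c_1=c_1(\omega)$,
\begin{equation}\label{eq:weak}
\#\{p:u_p>s^2\}\le c_1\Lambda/s\qquad\text{for }0<s\le\bar s .
\end{equation}
This gives $\sum_p\min\{\sqrt{u_p},\bar s\}\le\int_0^{\bar s}\min\{K,c_1\Lambda/s\}\,ds\le1+c_1\Lambda\log(\bar sK)$, and \eqref{eq:pieces} follows.

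\emph{Step 3: proof of \eqref{eq:weak}.} The idea is that the levels can rise often only if they also fall often, and falling requires moving. For $2\le p\le M-1$ let
\[
J_p=(b_{p-1},b_{p+1}],\qquad W_p=\sum_{i\in J_p}w_i\in[\omega\tau,3\tau],\qquad\mu_p=\frac\tau{W_p}\sum_{i\in J_p}w_ih_i .
\]
Each index lies in at most two sets $J_p$, so $\sum_p|\mu_p|\le4/\omega$. Call $p$ \emph{good} if $u_p>s^2$, $|\mu_p|\le s$ and $D_p+D_{p+1}\le s$. Among the indices counted in \eqref{eq:weak}, at most $1+4/(\omega s)+2\Lambda/s$ are not good.

Let $p$ and $q\ge p+2$ be good, and let $j$ be whichever of $b_{q-1},b_{q+1}$ has the lower level. Then $h_i\ge h_j$ on $J_q$, and $h_i\ge h_j+s^2/\tau$ on $I_q\subseteq J_q$. Therefore $\mu_q\ge\tau h_j+\omega s^2/3$. Since $j\ge b_{p+1}$, we may sum \eqref{eq:chain} over $i\in J_p$ and get
\[
\frac{W_p}\tau(\mu_p-\tau h_j)\le\|z_{b_{p-1}}-z_j\|^2-\|z_{b_{p+1}}-z_j\|^2\le2s\,\|z_{b_{p-1}}-z_j\|\le2s\sum_{l=p}^{q+1}D_l .
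\]
Consequently,
\[
\mu_q-\mu_p\ge\frac{\omega s^2}3-\frac{2s}\omega\sum_{l=p}^{q+1}D_l .
\]
Suppose there are $G$ good indices of a given parity, and sum this inequality over their consecutive pairs. Each $D_l$ appears at most twice, so $2s\ge(G-1)\omega s^2/3-4s\Lambda/\omega$. Thus $G\le1+(6/\omega+12\Lambda/\omega^2)/s$, and \eqref{eq:weak} follows.
\end{proof}

\subsection{Cuts along a short path}
Two iterates at which the error is large have well separated subgradients, in the sense of the next lemma. A bound linear in the length is immediate, and the lemma improves it by a power. Let
\[
\beta_n=\prod_{d=1}^n\frac1{3d+1}.
\]

\begin{lemma}\label{lem:cuts}
There is a constant $C_n$ with the following property. Let $z_1,\dots,z_N\in\R^n$ form a path of length at most $\ell$, and let $\xi_1,\dots,\xi_N\in\R^n$ have norm at most $H$. If $(\xi_i-\xi_j)^\top(z_i-z_j)\ge s>0$ for all $i\ne j$, then
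\[
N\le C_n\max\{1,H\ell/s\}^{1-\beta_n}.
\]
\end{lemma}

\begin{proof}
By rescaling, assume $H=s=1$ and $\ell\ge1$. The points $z_i$ are then at least $1/2$ apart. We use induction on $n$, starting from $N\le1$ and $\beta_0=1$ for $n=0$. All implied constants depend only on $n$.

Let $r=\ell^{1/(3n+1)}$, and split the indices into at most $2\ell/r$ consecutive groups, each forming a path of length at most $r$. Call a group \emph{thin} if the convex hull of its vectors $\xi_i$ has width at most $1/(2r)$ in some direction. That direction contributes at most $1/2$ to each product $(\xi_i-\xi_j)^\top(z_i-z_j)$ within the group. If $P$ projects onto its orthogonal complement, the pairs $(2Pz_i,P\xi_i)$ satisfy the assumptions in dimension $n-1$. So a thin group has $O(r^{1-\beta_{n-1}})$ elements.

For any other group, (T1) shows that the hull contains a ball of radius $\eta=1/(2(n+1)r)$. Take two such groups, with first points $z\ne z'$ and with balls centered at $p,p'$, where $\|p-p'\|\le\eta$. Then $(\xi_i-\xi_j)^\top(z-z')\ge-4r$ whenever $i$ is in the first group and $j$ is in the second. This inequality extends to the two hulls. Applying it to $p-\eta v$ and $p'+\eta v$, with $v=(z-z')/\|z-z'\|$, yields $\|z-z'\|\le4r/\eta$. Hence all the groups whose centers lie in one set of diameter $\eta$ fit in a ball of radius $O(r^2)$, and together they have $O(r^{2n})$ elements. The unit ball is covered by $O(r^n)$ such sets. Altogether,
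\[
N=O\big(\ell\,r^{-\beta_{n-1}}+r^{3n}\big)=O\big(\ell^{1-\beta_n}\big).\qedhere
\]
\end{proof}

\section{Algorithms}
\subsection{The single-loop algorithm}
Two versions are treated together. In the first, $f_k=f$ and $L=0$. In the second, $f$ is continuously differentiable, $\nabla f$ is $L$-Lipschitz on $X$, and $f_k(x)=f(x_k)+\nabla f(x_k)^\top(x-x_k)$. In both,
\begin{equation}\label{eq:model}
|f(x)-f_k(x)|\le\frac L2\|x-x_k\|^2\qquad\forall x\in X .
\end{equation}
The proximal parameters satisfy $0<\underline\gamma\le\gamma_k\le\overline\gamma<\infty$, with $\overline\gamma L<1$.

\begin{algorithm}[h]
\caption{Single-loop proximal cutting surface method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $x_0\in X$, a nonempty closed $Y_0\subseteq Y$, $\rho_0>0$, $\sigma>1$
\For{$k=0,1,\dots$}
\State $x_{k+1}\in\arg\min\{f_k(x)+\rho_k\varphi_{Y_k}^+(x)+\frac1{2\gamma_k}\|x-x_k\|^2:\ x\in X\}$
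\State $y_{k+1}\in\arg\max\{g(x_{k+1},y):\ y\in Y\}$ and $Y_{k+1}=Y_k\cup\{y_{k+1}\}$
\State $\rho_{k+1}=\sigma\rho_k$ if $\varphi_{Y_k}(x_{k+1})>0$, and $\rho_{k+1}=\rho_k$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

Up to the stopping test, these are Algorithms 2 and 3 of \cite{BT} with $\delta_k=+\infty$. The exact penalty argument of \cite[Theorem~13]{BT} carries over, and we include it for completeness.

\begin{proposition}\label{prop:penalty}
If $X$ is compact and eNNAMCQ holds on all of $X$, then $\{\rho_k\}_k$ is bounded and $\varphi^+(x_k)\to0$.
\end{proposition}

\begin{proof}
Let $H$ be the constant in (A3). For $1\le j\le k$ we have $y_j\in Y_k$, so
\[
0\le\varphi(x_{k+1})-\varphi_{Y_k}(x_{k+1})\le\varphi(x_{k+1})-g(x_{k+1},y_j)\le2H\|x_{k+1}-x_j\| .
\]
Every subsequence of the iterates has a Cauchy subsequence, hence $\varphi(x_{k+1})-\varphi_{Y_k}(x_{k+1})\to0$.

Suppose $\rho_k\to\infty$. Along some subsequence $\varphi_{Y_k}(x_{k+1})>0$ and $x_{k+1}\to\bar x$, so $\varphi(\bar x)\ge0$. Dividing the optimality condition of line 3 by $\rho_k$ gives $\xi_k\in\partial\varphi_{Y_k}(x_{k+1})$ with $\dist(-\xi_k,\mathcal N_X(x_{k+1}))\to0$. By \eqref{eq:grad}, $\xi_k$ is a convex combination of $n+1$ generalized gradients of constraints whose values at $x_{k+1}$ tend to $\varphi(\bar x)$. By (A2), a further subsequence converges to an element of $\partial\varphi(\bar x)\cap(-\mathcal N_X(\bar x))$, against eNNAMCQ. Thus $\varphi_{Y_k}(x_{k+1})\le0$ for large $k$, and both claims follow.
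\end{proof}

\subsection{Convex problems}
The main result holds for any increasing family of convex lower models that are exact at the current iterate.

\begin{theorem}\label{thm:convex}
Let $f$ be convex, and let $\psi_0\le\psi_1\le\dots\le\psi$ be convex and $H$-Lipschitz on $X$. Suppose that $x_0\in X$ and that, for all $k\ge0$,
\[
\psi_k(x_k)=\psi(x_k),\qquad x_{k+1}=\arg\min\Big\{f_k(x)+\psi_k(x)+\frac1{2\gamma_k}\|x-x_k\|^2:\ x\in X\Big\}.
\]
If $F=f+\psi$ attains its minimum $F^*$ on $X$, then the errors $e_k=\psi(x_k)-\psi_{k-1}(x_k)$ satisfy
\[
\sum_{k>T}e_k=O(T^{-\theta_n}),\qquad\theta_n=\beta_n^2/6 .
\]
Moreover, $\sum_k(F(x_k)-F^*)<\infty$, and $\{x_k\}_k$ converges to a minimizer of $F$ on $X$.
\end{theorem}

\begin{proof}
By shifting and rescaling the functions, assume $F^*=0$ and $2\overline\gamma=1$. Let $x^*$ be a minimizer and $\beta=\beta_n$. For $k\ge1$ and $T\ge1$ set
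\[
w_k=2\gamma_{k-1}\in[2\underline\gamma,1],\qquad h_k=F(x_k)-e_k\ge-e_k,\qquad\ell_T=\sum_{k=1}^T\|x_k-x_{k-1}\| .
\]
We write $a_T\lesssim b_T$ if $a_T=O(T^\kappa b_T)$ for every $\kappa>0$.

The strong convexity of the subproblem, the inequality $f_{k-1}\le f$ and \eqref{eq:model} give
\[
\|x_k-z\|^2\le\|x_{k-1}-z\|^2+w_k\big(f(z)+\psi_{k-1}(z)-h_k\big)\qquad\forall z\in X .
\]
For $z=x_j$ with $j\ge k$ this implies \eqref{eq:chain}, because $\psi_{k-1}\le\psi_{j-1}$. It also implies
\begin{equation}\label{eq:fejer}
\|x_k-z\|^2\le\|x_{k-1}-z\|^2+w_k(F(z)-h_k)\qquad\forall z\in X .
\end{equation}
Since $\psi_k$ has a convex $H$-Lipschitz extension to $\R^n$, it has a subgradient $\xi_k$ at $x_k$, relative to $X$, with $\|\xi_k\|\le H$. For $i<j$,
\[
\psi(x_j)-e_j\ge\psi_i(x_j)\ge\psi(x_i)+\xi_i^\top(x_j-x_i),\qquad
\psi(x_i)\ge\psi_j(x_i)\ge\psi(x_j)+\xi_j^\top(x_i-x_j).
\]
Adding the two chains of inequalities, we obtain
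\begin{equation}\label{eq:sep}
e_j\le(\xi_j-\xi_i)^\top(x_j-x_i)\le2H\|x_j-x_i\|\qquad\text{for }0\le i<j .
\end{equation}

\emph{Step 1: the trajectory is short.} By \eqref{eq:fejer}, the points $x_0,\dots,x_T,x^*$ form a chain when $x^*$ is given level $0$ and weight $1$. By \eqref{eq:sep}, its squared size is at most $\|x_0-x^*\|^2+\sum_{k\le T}e_k\le\|x_0-x^*\|^2+2H\ell_T$. Lemma~\ref{lem:length} yields $\ell_T^2\lesssim1+\ell_T$. Using also \eqref{eq:fejer} with $z=x^*$, we get
\begin{equation}\label{eq:short}
\ell_T\lesssim1,\qquad\sum_{k\le T}e_k\lesssim1,\qquad\sum_{k\le T}F(x_k)\lesssim1 .
\end{equation}
Summing \eqref{eq:chain} with $j=T$ gives $-h_T\sum_{k\le T}w_k\le\ell_T^2+\sum_{k\le T}e_k$, so $h_T^-\lesssim1/T$.

\emph{Step 2: small errors contribute little.} By \eqref{eq:sep}, Lemma~\ref{lem:cuts} applies to the iterates $x_k$ with $k\le T$ and $e_k\ge s$, and there are none if $s>2H\ell_T$. So their number is at most $C_n(2H\ell_T/s)^{1-\beta}$. Integrating over $s\in(0,\zeta)$ gives, uniformly in $\zeta>0$,
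\begin{equation}\label{eq:small}
\sum_{k\le T}\min\{e_k,\zeta\}\lesssim\zeta^\beta .
\end{equation}

\emph{Step 3: late errors are small.} We compare with an earlier iterate, as in the last-iterate analysis of \cite{SZ}. Let $T$ be large and $\zeta=T^{-1/2}$. By Step 1, $h_i\ge-\zeta$ for all $i\in(T/2,2T]$, and $F(x_l)\le\zeta$ for some $l\in(T/2,T]$. Given $k\in(T,2T]$, let $l\le k$ be the largest index with $F(x_l)\le\zeta$. If $l=k$, then $e_k=F(x_k)-h_k\le2\zeta$. Otherwise $F(x_i)>F(x_l)$ for $l<i\le k$, so $F(x_l)-h_i\le\min\{e_i,2\zeta\}$. Summing \eqref{eq:fejer} with $z=x_l$ and using \eqref{eq:small}, we obtain
\[
\|x_k-x_l\|^2\le\sum_{i\le2T}\min\{e_i,2\zeta\}\lesssim T^{-\beta/2}.
\]
By \eqref{eq:sep}, in both cases $e_k\le T^{-\beta/5}$ for all $k\in(T,2T]$, once $T$ is large enough.

\emph{Step 4: conclusion.} Step 3 and \eqref{eq:small} give $\sum_{T<k\le2T}e_k\lesssim T^{-\beta^2/5}$. Summing over dyadic intervals proves the estimate on the errors. For any minimizer $z$, \eqref{eq:fejer} implies
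\[
\|x_k-z\|^2+w_kF(x_k)\le\|x_{k-1}-z\|^2+e_k .
\]
Hence $\sum_kF(x_k)<\infty$ and $\|x_k-z\|$ has a finite limit. The iterates therefore have a cluster point, which is a minimizer. Taking it as $z$ shows that the whole sequence converges.
\end{proof}

\begin{corollary}\label{cor:sip}
Let $f$ and all the functions $g(\cdot,y)$ be convex. Suppose that \eqref{sip} has a stationary point, with value $f^*$, and that the penalty parameters of Algorithm~\ref{alg} are bounded. Then the iterates converge to an optimal solution of \eqref{sip}, and
\[
\sum_{k>T}\varphi^+(x_k)=O(T^{-\theta_n}),\qquad\sum_k|f(x_k)-f^*|<\infty .
\]
The last two assumptions hold whenever $X$ is compact and contains a point with $\varphi<0$.
\end{corollary}

\begin{proof}
There is $\bar k\ge1$ such that $\rho_k=\rho_{\bar k}$ and $\varphi_{Y_k}(x_{k+1})\le0$ for all $k\ge\bar k$. Let $\lambda$ be a multiplier of the stationary point, and take $\rho>\max\{\rho_{\bar k},\lambda\}$. For $k\ge\bar k$, the point $x_{k+1}$ still solves line 3 when $\rho_k$ is replaced by $\rho$. On $X$ we have $f+\rho\varphi^+\ge f^*+(\rho-\lambda)\varphi^+$, so the minimizers of $f+\rho\varphi^+$ are the solutions of \eqref{sip}. Apply Theorem~\ref{thm:convex} from iteration $\bar k$ on, with $\psi_k=\rho\varphi_{Y_k}^+$ and $\psi=\rho\varphi^+$, and note that $e_k=\rho\varphi^+(x_k)$.

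Finally, a Slater point implies eNNAMCQ on $X$. If $X$ is compact, a solution exists and is stationary, and Proposition~\ref{prop:penalty} applies.
\end{proof}

Thus a run of the single-loop method is also a run of the double-loop method of \cite{BT}, for the summable tolerances $\delta_k=\varphi^+(x_{k+1})$ that it generates by itself. By convexity, the average of the first $T$ iterates has objective error and constraint violation $O(1/T)$, after exactly $T$ evaluations of $\varphi$.

\medskip\noindent\textbf{Remark 1:}
Take $f=0$ in Theorem~\ref{thm:convex}, and let $\psi_k$ be the maximum of the linearizations of $\psi$ at $x_0,\dots,x_k$. It follows that the proximal bundle method that keeps all its cuts and takes no null steps converges, for any constant stepsize, on every convex Lipschitz function on $\R^n$ that has a minimizer.

\medskip\noindent\textbf{Remark 2:}
Finite dimension is essential. Let $X=\R^n$, $f=0$, $\gamma_k=1$, $x_0=0$ and $\psi(x)=\max\{0,x^1,\dots,x^n\}$, with $\psi_k(x)=\max_{i\le k+1}x^i$ for $k<n$. For $1\le k\le n$, the first $k$ coordinates of $x_k$ equal $-1$, the others vanish, and $e_k=1$. In the Hilbert space of square summable sequences, the same construction gives unbounded iterates.

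\subsection{Nonconvex problems}
Without convexity, the errors could make the objective oscillate. This is possible only if the values at stationary points on the constraint surface fill an interval.

\begin{theorem}\label{thm:three}
Let $X$ be compact and let eNNAMCQ hold on all of $X$. If $n\le3$, or if $f,g,X,Y$ are semialgebraic, then $\{f(x_k)\}_k$ converges and every cluster point of Algorithm~\ref{alg} is stationary for \eqref{sip}.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:penalty}, $\varphi^+(x_k)\to0$, and for large $k$ we have $\rho_k=\rho$ and $\varphi_{Y_k}(x_{k+1})\le0$. For such $k$, line 3 and \eqref{eq:model} give constants $c,C>0$ with
\begin{equation}\label{eq:desc}
f(x_{k+1})+c\|x_{k+1}-x_k\|^2\le f(z)+\rho\varphi^+(z)+C\|z-x_k\|^2\qquad\forall z\in X .
\end{equation}
Let $\Sigma$ be the compact set of feasible points $x$ such that $f(x)\le f(z)+\rho\varphi^+(z)+C\|z-x\|^2$ for all $z\in X$. Each $x\in\Sigma$ satisfies $0\in\partial f(x)+\rho\partial\varphi^+(x)+\mathcal N_X(x)$, so it is stationary. Moreover,
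\begin{equation}\label{eq:holder}
|f(x)-f(z)|\le C\|x-z\|^2\qquad\forall x,z\in\Sigma .
\end{equation}
By \eqref{eq:desc}, if $x_k\to\bar x$ and $x_{k+1}-x_k\to0$ along a subsequence, then $\bar x\in\Sigma$.

Let $\Sigma_0=\{x\in\Sigma:\varphi(x)=0\}$. We claim that $f(\Sigma_0)$ has measure zero. On $\Sigma_0$, eNNAMCQ gives $0\notin\partial\varphi$, so $\{\varphi=0\}$ is locally a Lipschitz graph over a hyperplane \cite[Section~7.1]{Cla}. If $n\le3$, then $\Sigma_0$ is a finite union of Lipschitz images of compact subsets of $\R^2$, and the claim follows from \eqref{eq:holder} and (T2). In the semialgebraic case, $\Sigma_0$ is semialgebraic. It has finitely many components, each connected by rectifiable paths, and $f$ is constant along such paths by \eqref{eq:holder}.

Suppose $\liminf f(x_k)<v<\limsup f(x_k)$. Then $f(x_k)\le v<f(x_{k+1})$ for infinitely many $k$. For these $k$, \eqref{eq:desc} with $z=x_k$ gives $c\|x_{k+1}-x_k\|^2<\rho\varphi^+(x_k)$. So $\varphi(x_k)>0$ and $x_{k+1}-x_k\to0$, and any cluster point of this subsequence lies in $\Sigma_0$ and has value $v$. Then $f(\Sigma_0)$ would contain an interval, which is impossible. Hence $f(x_k)$ converges. Now \eqref{eq:desc} with $z=x_k$ gives $x_{k+1}-x_k\to0$, and all cluster points belong to $\Sigma$.
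\end{proof}

\section{A counterexample with four variables}
The bound $n\le3$ cannot be improved, even if the only nonsemialgebraic datum is the index set.

\begin{theorem}\label{thm:four}
There is an instance of \eqref{sip} with $n=4$ such that $X$ is compact, $f$ is linear, $g$ is quadratic in $x$ and linear in $y$, eNNAMCQ holds on all of $X$, and the following is true. For $\gamma_k=1$, $\rho_0=1$, a suitable $x_0$ and a singleton $Y_0$, all the subproblems of Algorithm~\ref{alg} are strongly convex, the iterates are uniquely determined, and they have a cluster point that is not stationary. Moreover, $\sum_k\varphi^+(x_k)^{3/2}<\infty$.
\end{theorem}

In particular, the summability of the tolerances in \cite[Theorem~11]{BT} cannot be weakened to $\sum_k\delta_k^{3/2}<\infty$. In the example, the iterates slide down a cylinder and are then pushed back to its top by many small cuts along a fractal arc. Each climb runs closer to the arc than the previous one, and so it avoids all the earlier cuts.

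\begin{proof}
Write $x=(u,t)$ with $u=(u^1,u^2,u^3)\in\R^3$. Let $f(x)=t$ and $\mathbf e=(0,0,0,1)$, and let $R\ge400$ be a constant to be fixed in Step 3.

\emph{Step 1: the slides.} The initial constraint is $g_*(x)=(R^2-(u^1)^2-t^2)/(2R)$. On the arc $a^2+b^2=R^2$, $0\le a\le1$, $b>0$, the continuous map $(a,b)\mapsto R(a,b-1)/\|(a,b-1)\|$ fixes $(0,R)$ and strictly increases $a$ elsewhere. So the arc contains points $(a_l,b_l)$, $l\ge0$, with $a_0=1$ and $a_l\downarrow0$, such that $(a_{l+1},b_{l+1})$ is mapped to $(a_l,b_l)$. Note that $R-b_l\le a_l^2/R$. Let $P(l,s)=(a_l,s,0,b_l)$. For $\lambda=R-\|(a_{l+1},b_{l+1}-1)\|\in(0,1]$, the strongly convex function
\begin{equation}\label{eq:slide}
t+\tfrac12\|x-P(l+1,s)\|^2+\lambda g_*(x)
\end{equation}
has zero gradient at $P(l,s)$, which is therefore its unique minimizer.

\emph{Step 2: the fractal arc.} In the arc given by (T3), take the subarc $S$ between two points that realize the diameter. After a similarity, its ends are $(4,-2,0)$ and $(4,-3,0)$, so $S\subset\{u^1\ge3,\ -3\le u^2\le-2\}$. Let $W\subset\{u^2\le0\}$ be the arc formed by $S$ and the two polygonal lines
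\[
(1,0,0),\ (4,0,0),\ (4,-2,0)\qquad\text{and}\qquad(4,-3,0),\ (4,-5,0),\ (-2,-5,0),\ (-2,0,0),\ (0,0,0).
\]
Define a continuous height $\eta:W\to[b_0,R]$ that equals $b_0$ on the first line, equals $R$ on the second, and is affine in the parameter on $S$. Then
\begin{equation}\label{eq:height}
|\eta(v)-\eta(v')|\le(C_0/R)\|v-v'\|^2\qquad\forall v,v'\in W,
\end{equation}
with $C_0$ independent of $R$. On $S$ this follows from (T3) and $R-b_0\le1/R$. Moving $v$ from an end of $S$ along the adjacent segment increases its distance from each $v'\in S$. All other pairs with different heights are at distance at least $1$.

\emph{Step 3: the climbs.} Let $s_0\le\min\{a_1,1-a_1\}/100$ be a power of $10$, and let $s_i=10^{-i}s_0$ and $r_i=s_i/100$. For $i\ge1$, the boundary of the unbounded component of $\{\dist(\cdot,W)>s_i\}$ is connected by (T4). Near each end of $W$ it is a cylinder closed by a hemisphere. Remove its intersection with $(-s_i,1+s_i)\times(-1,1)^2$. This consists of two caps, each attached along a circle, so the remainder is connected. Add the segment from $(1,s_{i-1},0)$ to $(1+s_i,s_i,0)$ and the segment from $(-s_i,s_i,0)$ to $(-r_i,s_i,0)$. We obtain a compact connected set $\Gamma_i$ that misses the box $Q_i=(-r_i,1)\times(-1,1)^2$, and on which $s_i\le\dist(\cdot,W)\le10s_i$.

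For $j>i$, each point of $\Gamma_j$ is within $s_i/10$ of $W$ or of the segment $\{1\}\times[0,s_i]\times\{0\}$. Both sets are at distance at least $0.99s_i$ from $\Gamma_i$, so $\dist(\Gamma_i,\Gamma_j)\ge s_i/2$.

The closed cubes of the grid $r_i\mathbb Z^3$ that meet $\Gamma_i$ and miss $Q_i$ cover $\Gamma_i$. Their vertices therefore induce a connected subgraph of the grid. Let $\Pi_i$ be a shortest path in it from $(1,s_{i-1},0)$ to $(-r_i,s_i,0)$. The vertices of $\Pi_i$ lie outside $Q_i$ and within $2r_i$ of $\Gamma_i$. Nonconsecutive vertices are at least $\sqrt2r_i$ apart, and vertices of $\Pi_i$ and $\Pi_j$, $j>i$, are at least $40r_i$ apart.

Lift each vertex $u$ to the point $(u,\eta(v(u)))$, where $v(u)$ is a point of $W$ nearest to $u$, and call the lifted path the \emph{$i$-th climb}. It starts at $P(0,s_{i-1})$ and ends at height $R$. Any two vertices satisfy $\|v(u)-v(u')\|\le2005\|u-u'\|$. By \eqref{eq:height}, we can fix $R$, independently of $s_0$, so that their heights differ by at most $\|u-u'\|^2/100$.

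The \emph{$i$-th slide} is $P(l_i,s_i),P(l_i-1,s_i),\dots,P(1,s_i)$, where $l_i$ is such that $a_{l_i}\le r_i/200$. Define the sequence $x_k=(u_k,t_k)$ by listing $x_0=P(1,s_1)$, the second climb, the second slide, the third climb, and so on. It satisfies $g_*\le0$, because each climb point has either $t=R$, or $u^1\ge1$ and $t\ge b_0$.

\emph{Step 4: the cuts.} Let $x_k$ belong to the $i$-th climb, and let $r=r_i$. Then $r\le\|x_{k+1}-x_k\|\le1.01r$ and $|t_{k+1}-t_k|\le r^2/100$. Two further properties are needed.
\begin{itemize}
\item[a)] Every point $x=(u,t)$ of the sequence satisfies $t_k-t\le\|x-x_k\|^2/100$.
\item[b)] Every point $x\ne x_k,x_{k+1}$ of the sequence satisfies $\|x-x_k\|\ge\sqrt2r$, with two exceptions: the predecessor of $x_k$ on the same climb and, if $x_k$ ends the climb, the points of the $i$-th slide.
\end{itemize}
Both are already known if $x$ lies on a climb, so let $x=P(l,s_j)$ with $l\ge1$. If $\|u-u_k\|\ge1/2$, then a) follows from $t_k-t\le1/R$. Otherwise $v(u_k)$ lies on one of the two end segments of $W$. Then either $t_k=b_0\le t$, or $t_k=R$ and $u_k^1<0$, so that $t_k-t\le a_l^2/R\le\|u-u_k\|^2/R$. For b), suppose $\|u-u_k\|<\sqrt2r$. Since $u_k$ is a grid point outside $Q_i$, we get $u_k^1=-r$ and $\|(u_k^2-s_j,u_k^3)\|<r$. So $u_k$ is within $2\max\{r_i,r_j\}$ of the last vertex of $\Pi_j$. This forces $j=i$, and then $u_k$ is that vertex.

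With $q_k(x)=t+\frac12\|x-x_k\|^2$, define
\[
g_k(x)=q_k(x_{k+1})-q_k(x)+\tfrac1{20}\|x-x_{k+1}\|^2
=-(\mathbf e+x_{k+1}-x_k)^\top(x-x_{k+1})-\tfrac9{20}\|x-x_{k+1}\|^2 .
\]
Then $g_k(x_{k+1})=0$ and $0.54r^2\le g_k(x_k)\le r^2$. For any $x$ that satisfies the inequality in a), the first expression and $\|x-x_{k+1}\|^2\le2\|x-x_k\|^2+2\|x_{k+1}-x_k\|^2$ give
\begin{equation}\label{eq:cut}
g_k(x)\le0.63r^2-0.39\|x-x_k\|^2 .
\end{equation}
This is at most $0.24r^2$ at the predecessor of $x_k$, and at most $-0.07\|x-x_k\|^2$ if $\|x-x_k\|\ge\sqrt2r$. In the remaining exception, $x_{k+1}=(a,s_i,0,b)$ and $x=(a',s_i,0,b')$, with $a'>a$ and $0<b-b'\le(a'^2-a^2)/R$. The second expression then gives
\[
g_k(x)\le(a'-a)\Big(\frac{a'+a}R-r-a-\frac9{20}(a'-a)\Big)<0 .
\]

\emph{Step 5: the instance.} Let $g(\cdot,y)$ be the polynomial of degree at most two with coefficient vector $y\in\R^{15}$. Let $Y$ be the closure of the bounded set of coefficient vectors of $g_*$ and of all the $g_k$, and let $Y_0$ contain only that of $g_*$. Let $X=\{\|u\|\le10\}\times[R-\frac12,R+\frac12]$.

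Since the climbs approach $W$, \eqref{eq:cut} shows that any limit of the $g_k$ as $k\to\infty$ is negative at each point of the sequence. By Step 4, $g_k$ is then the unique most violated constraint at a climb point $x_k$. At a slide point $\varphi=0$, and only $g_*$ and possibly the last cut added are active. Furthermore, $x_{k+1}$ satisfies $g_*$ and all the $g_j$ with $j\le k$.

It follows by induction that Algorithm~\ref{alg} generates this sequence, with $\rho_k=1$. Indeed, at a slide point the objective of line 3 is bounded below by \eqref{eq:slide}, and at a climb point by $q_k+g_k=q_k(x_{k+1})+\frac1{20}\|\cdot-x_{k+1}\|^2$. In both cases equality holds at $x_{k+1}$, which is the unique minimizer of the lower bound. The objective is a maximum of quadratics with Hessians at least $I/10$, so it is strongly convex.

All the constraints have $t$-derivative at most $-1/2$ on $X$, and $\varphi<0$ on the top face of $X$ by \eqref{eq:cut}. At any other point $\mathbf e$ is a feasible direction for $X$, so eNNAMCQ holds everywhere.

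The points $P(1,s_j)$ converge to $\bar x=P(1,0)$, which is interior to $X$. By \eqref{eq:cut}, $g_k(\bar x)\le-0.07\min\{a_1,1-a_1\}^2$ for all $k$, so $g_*$ is the only constraint active at $\bar x$. Its gradient is not parallel to $\nabla f=\mathbf e$, hence $\bar x$ is not stationary. Finally, the open balls of radius $r_i/2$ around the vertices of the paths $\Pi_i$ are disjoint and lie in a bounded subset of $\R^3$. Since $\varphi^+\le r_i^2$ on the $i$-th climb, $\sum_k\varphi^+(x_k)^{3/2}$ is finite.
\end{proof}

\section{Conclusions}
The inner loop of the proximal cutting surface method can be removed for convex problems in any finite dimension, because the errors it is meant to control are summable anyway. For nonconvex problems under compactness and eNNAMCQ, it can be removed with at most three variables or with semialgebraic data, while with four variables it cannot.

The results are asymptotic. The exponent $\theta_n$ decays quickly with $n$, and the constants in Lemma~\ref{lem:length} are very large, so the inner loop may still save work in practice. The best rate of decay of the errors is open, and so is the question whether the trajectory has finite length in the convex case.

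The proofs also use that the relaxations are nested. They do not cover the variant of \cite{BT} that discards inactive indices, and it would be useful to know whether that variant needs its inner loop.

\end{document}
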